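\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\MT}{\mathbb{M}_T}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\nc}{\mathsf{c}}
\newcommand{\nh}{\mathsf{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Edge Statistics and Topological Phase Transitions\\ for Sums of Free Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the eigenvalues of $A+UBU^*$ at microscopic distance from the borderline of their two--dimensional domain. Here $U$ is a CUE matrix, and $A$, $B$ are bounded deterministic matrices which need not be normal. We compute the limits of all correlation functions at every borderline point where two subordinated resolvents stay bounded, under two explicit non--degeneracy conditions. Only two behaviours occur: the edge statistics of the Ginibre ensemble, and a family of critical statistics on the scale $N^{-1/4}$. No independence of entries and no Gaussian component is assumed. As an application we treat the whole borderline of the CUE plus GUE model, including the transition at which its hole closes.
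\end{abstract}

\maketitle


\section{Introduction}

\subsection{Preface}

The eigenvalues of a large non--Hermitian random matrix typically fill a planar domain. For a sum of matrices in generic relative position, this domain is predicted by free probability. G\"orlich and Jarosz~\cite{GJ} carried out the computation for sums with unitary summands. For $U+pH$, with $U$ from the CUE and $H$ from the GUE, they found a domain lying between an ellipse and a circle of radius $\sqrt{1-p^2}$. The hole closes at $p=1$, which they called a topological phase transition. A solution of this kind does not tell us what individual eigenvalues do at the borderline or during the transition. For weighted sums of CUE matrices, Jarosz~\cite{Jarosz} later conjectured an error--function profile at the borderline.

The macroscopic theory has since been developed much further, see \emph{e.g.}~\cite{HL,BL,BSS,GKZ,BD}, and~\cite{BP} for recent formulae for the borderline. The microscopic theory is best understood when the noise has independent entries. The edge statistics of the Ginibre ensemble~\cite{FH} are universal for matrices with i.i.d.\ entries~\cite{CES} and for their additive deformations~\cite{CCEJ}. In deformed models the limiting density either jumps or vanishes quadratically at the borderline~\cite{EJ}. Liu and Zhang~\cite{LZ} discovered the critical statistics at points of the second kind for Gaussian noise, and Cipolloni, Erd\H{o}s and Ji~\cite{CEJ} extended them to i.i.d.\ noise. These results do not apply to a sum of two randomly rotated unitary matrices, or to $U+pH$.

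In this paper we treat the general free sum
\begin{equation}
X=A+UBU^*,
\end{equation}
where the only source of randomness is the Haar unitary $U$. Theorem~\ref{t:main} gives all local correlation functions at every \emph{regular} borderline point, a notion defined in sec.~\ref{s:regular}. One formula covers the sharp edge, the critical points and the crossover between them. The summands enter it only through the second--order Taylor polynomial of one explicit function. The critical limits are matrix integrals of the type found in~\cite{LZ}. What is new, to our knowledge, is that these limits and the Ginibre edge govern general free sums.

The proof starts from a factorization of $z-X$ due to Haagerup~\cite{Haagerup}, which Lehner~\cite{Lehner} used to compute spectra. We then express correlation functions as integrals over eigenvectors, weighted by averaged determinants, and evaluate the averages by a duality. For other ensembles this strategy appears in~\cite{FK,LZ,MO,Fyodorov}. Two further steps make it work here. One is an a priori description of borderline eigenvectors, obtained in the free product (Lemma~\ref{l:apriori}). The other is a global bound on the dual integral, which needs no contour deformation (Lemma~\ref{l:det}).

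The remainder of this section lists our tools. Sec.~\ref{s:formalism} states the main theorem. Sec.~\ref{s:exact} derives a finite--$N$ formula, and sec.~\ref{s:limit} evaluates it. Sec.~\ref{s:cuegue} treats the CUE plus GUE model, and sec.~\ref{s:summary} describes what remains open.

\subsection{Summary of Tools}

\begin{description}

\item[Notation.] For $N\times N$ matrices, $\tr=\frac1N\Tr$ and $\|Y\|_2^2=\tr Y^*Y$. ``Bounded'' means bounded in operator norm, uniformly in $N$. For matrices of fixed size, $|\cdot|$ is the Hilbert--Schmidt norm. Positive constants $c,C$ do not depend on $N$. Lebesgue measure on a space of matrices is the product of the differentials of the independent real and imaginary parts of the entries. We write $\Delta(z)=\prod_{i<j}(z_i-z_j)$ and $\epsilon=N^{-1/4}$.

\item[Correlation functions.] The $k$--point correlation measure of a random set of points $x_1,\dots,x_N$ is $\E\sum\delta_{(x_{i_1},\dots,x_{i_k})}$, summed over ordered $k$--tuples of distinct indices. We say that the correlation functions \emph{converge to} $R_k$ if, for each fixed $k$, this measure tends to $R_k\,d^2z_1\cdots d^2z_k$ in total variation on bounded subsets of $\C^k$.

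\item[Colour--flavour transformation.] Let $U$ be Haar distributed in $\mathrm U(n)$. For any matrices $\mathcal C,\mathsf L,\mathsf L',\mathsf R,\mathsf R'$ of compatible sizes,
\begin{equation}\label{eq:cft}
\E\det\big[\mathcal C-\mathsf L(1_m\otimes U)\mathsf R-\mathsf L'(1_m\otimes U^*)\mathsf R'\big]
=\int\det\big[\mathcal C+\mathsf L(Q\otimes1_n)\mathsf R'-\mathsf L'(Q^*\otimes1_n)\mathsf R\big]\,d\mathfrak m(Q).
\end{equation}
Here $\mathfrak m$ is the probability measure on complex $m\times m$ matrices proportional to $\det(1+Q^*Q)^{-n-2m}dQ$. Its normalizing factor is asymptotic to $(n/\pi)^{m^2}$. This is the fermionic case of Zirnbauer's identity~\cite{Zirnbauer}, with both determinants written as Grassmann integrals.

\item[Free model.] Let $P$ be a fixed self--adjoint polynomial, with matrix coefficients, in bounded deterministic matrices $a_j$, in matrices $Ub_jU^*$ with $b_j$ bounded and deterministic, and in their adjoints. Its free model is obtained by placing the $a_j$ and the $b_j$ in the two factors of the reduced free product $(M_N,\tr)*(M_N,\tr)$. Parraud~\cite{Parraud} proved that, for smooth $f$, the mean normalized trace of $f(P)$ differs from its value in the free model by $o(1/N)$. Combined with concentration of measure on $\mathrm U(N)$~\cite{MM}, this gives for each $\varepsilon>0$ and large $N$
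\begin{equation}\label{eq:transfer}
P\ge0\ \text{in the free model}\qquad\Longrightarrow\qquad\mathbb P(P\ge-\varepsilon)\ge1-e^{-cN}.
\end{equation}

\end{description}


\section{Borderline Formalism for Free Sums}
\label{s:formalism}

\subsection{Introduction}

For complex numbers $z,g,r$ put
\begin{equation}\label{eq:ab}
a=(z-r-A)^{-1}-g,\qquad b=(B-r)\big(1-g(B-r)\big)^{-1}.
\end{equation}
Multiplying out, one finds the factorization~\cite{Haagerup,Lehner}
\begin{equation}\label{eq:factor}
z-X=U\big(1-g(B-r)\big)U^*\;\big(1-UbU^*a\big)\;(z-r-A).
\end{equation}
We choose $g$ and $r$ so that
\begin{equation}\label{eq:addition}
\tr a=\tr b=0.
\end{equation}
This is the addition law of free probability: $g$ is the Green's function of $A$ at $z-r$, and $r$ is the $R$--transform of $B$ at $g$. In the free model, $1-ba$ is invertible when $\|a\|_2\|b\|_2<1$~\cite{Lehner}. We shall study the points where this product reaches $1$.

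\subsection{Regular Borderline Points}
\label{s:regular}

Let $A$, $B$ and $z_0$ depend on $N$. We call $z_0$ a \emph{regular borderline point} if the following conditions hold.

\begin{description}
\item[(R1)] At $z=z_0$, equations (\ref{eq:addition}) have a solution $(g,r)$ with $\|a\|_2\|b\|_2=1+O(N^{-1/2})$. The matrices $A,B$, the numbers $z_0,g,r$ and the two inverses in (\ref{eq:ab}) are bounded.
\item[(R2)] $\|\mathfrak c(A)\|_2+\|\mathfrak c(z_0-B)\|_2\ge c$ for every $\mathfrak c(Y)=c_1+c_2Y+\bar c_2Y^*+c_3Y^*Y$ with $c_1,c_3$ real and $|c_1|+|c_2|+|c_3|=1$.
\item[(R3)] The Gram matrix of $1,A,A^2$, or that of $1,B,B^2$, is bounded below by a positive constant.
\end{description}

Condition (R2) says that $A$ and $z_0-B$ are not close to normal matrices with spectra on one common circle or line. It excludes, for instance, a sum of two Hermitian matrices. Condition (R3) excludes summands which both satisfy quadratic equations. Suppose that $A$ and $B$ are normal, with limiting spectral distributions each supported on at least three points. Then (R2) and (R3) hold for a unitary plus a Hermitian matrix, for a Hermitian plus an anti--Hermitian one, and for two unitary matrices when $|z_0|\ge c$.

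Let $\na=a/\|a\|_2$ and $\nb=b/\|b\|_2$, evaluated at $z_0$, and set
\begin{equation}
s=\tr\na^2,\qquad t=\tr\nb^2,\qquad m_a=\tr\na^2\na^*,\qquad m_b=\tr\nb^2\nb^*.
\end{equation}
In the space of pairs of matrices, with $\|x\oplus y\|^2=\|x\|_2^2+\|y\|_2^2$, consider
\begin{equation}
\nh=(\na^*\na-1)\oplus(\nb^*\nb-1),\qquad\nc=\na\oplus(-\nb^*).
\end{equation}

\begin{lemma}\label{l:reg}
Let $z_0$ be a regular borderline point and let $N$ be large.
\begin{enumerate}
\item[(i)] The Gram matrix of $\nh,\nc,\nc^*$ is bounded below. Moreover $|s+\bar t|\le2-c$ and $|1-st|\ge c$.
\item[(ii)] The solution of (\ref{eq:addition}) extends holomorphically to a disc of fixed radius around $z_0$, with both inverses in (\ref{eq:ab}) bounded. This defines $a(z)$ and $b(z)$.
\item[(iii)] At $z_0$ we have $\|a'-\theta a\|_2+\|b'+\theta b\|_2\ge c$ for all $\theta\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
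(i) It suffices to consider Hermitian combinations $\theta\nh-\omega\nc-\bar\omega\nc^*$, with $\theta$ real. Such a combination equals $\mathfrak h(\na,1)\oplus(-\mathfrak h(1,\nb))$, where
\[
\mathfrak h(u,v)=\theta(u^*u-v^*v)-\omega v^*u-\bar\omega u^*v.
\]
Clear the denominators in (\ref{eq:ab}), and put $w=z_0-r$. The pairs $(a,1)$ and $(1,b)$ become $(1-g(w-Y),\,w-Y)$, with $Y=A$ and $Y=z_0-B$ respectively. This pair is the image of $(Y,1)$ under a bounded matrix of determinant one. Hence a small combination with $|\theta|+|\omega|=1$ would contradict (R2).

The Gram matrix of $\nc,\nc^*$ has eigenvalues $2\pm|s+\bar t|$. Finally, $4\re(st)\le|s+\bar t|^2$.

(ii) Let $s_0=\tr a^2$ and $t_0=\tr b^2$, so that $s_0t_0=st+o(1)$. The Jacobian of $(\tr a,\tr b)$ with respect to $(g,r)$ is
\[
\det\begin{pmatrix}-1&s_0+g^2\\ t_0&-1-g^2t_0\end{pmatrix}=1-s_0t_0 .
\]
The implicit function theorem therefore applies uniformly in $N$.

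(iii) Implicit differentiation gives
\[
a'=-\frac{1+g^2t_0}{1-s_0t_0}\Big[(a+g)^2-s_0-g^2\Big],\qquad
b'=-\frac{s_0+g^2}{1-s_0t_0}\Big[(1+g^2t_0)b^2-t_0(1+gb)^2\Big].
\]
In both brackets the quadratic term has coefficient one. Suppose that the expression in (iii) tends to zero along a subsequence. If (R3) holds for $A$, then $1,a,a^2$ are uniformly independent. So $1+g^2t_0\to0$ and $\theta\to0$, and then $b'=-(1+gb)^2+o(1)$. If (R3) holds for $B$, then $s_0+g^2\to0$ and $\theta\to0$, and then $a'=-(a+g)^2+o(1)$. Both cases are impossible, because $1+gb$ and $a+g$ have bounded inverses.
\end{proof}

Define $\mu,\nu$ by the linear equations $\nu=m_a+s\mu$ and $\mu=m_b+t\nu$. The two objects which govern the borderline are
\begin{equation}\label{eq:kappa}
\kappa=\|\nh+\mu\nc-\nu\nc^*\|^2=\|\nh\|^2+2\re(\mu m_a+\nu m_b)
\end{equation}
and
\begin{equation}
\mathcal K(z,w)=\tr\big[a(z)a(w)^*\big]\;\tr\big[b(z)b(w)^*\big].
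\end{equation}
The second equality in (\ref{eq:kappa}) holds because $\nu\na^*$ is the orthogonal projection of $\na^*\na-1+\mu\na$ onto $\na^*$, and similarly for $\nb$. By Lemma~\ref{l:reg}, $c\le\kappa\le C$.

\subsection{Correlation Functions at Regular Points}

Let
\begin{equation}\label{eq:K}
K(z,w)=\tau+\beta z+\bar\beta\bar w+\lambda z\bar w+\alpha z^2+\bar\alpha\bar w^2,\qquad\tau\in\mathbb R,\quad\lambda\ge0 .
\end{equation}
Given $z_1,\dots,z_k$, let $T$ be an upper triangular $k\times k$ matrix with this diagonal, and let $dT$ be Lebesgue measure on its off--diagonal entries. Put
\[
K(T)=\tau+\beta T+\bar\beta T^*+\lambda T^*T+\alpha T^2+\bar\alpha T^{*2},\qquad
\mathbf D=\bigoplus_{i=1}^k\big(\beta+\lambda T^*+\alpha(z_i+T)\big).
\]
With $q$ running over complex $k\times k$ matrices, define
\begin{equation}\label{eq:I}
I(T)=\int dq\,\det\begin{pmatrix}\mathbf D&q\otimes1_k\\-\lambda q^*\otimes1_k&\mathbf D^*\end{pmatrix}
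\exp\Big(\sum_{i,j}K(z_i,z_j)|q_{ij}|^2-\frac12\Tr(qq^*)^2\Big),
\end{equation}
\begin{equation}\label{eq:R}
R_k(z_1,\dots,z_k)=\frac{|\Delta(z)|^2}{2^{k/2}\pi^{k+3k^2/2}}\int dT\,e^{-\frac12\Tr K(T)^2}\,I(T).
\end{equation}

\begin{theorem}\label{t:main}
Let $z_0$ be a regular borderline point, and let $x_1,\dots,x_N$ be the eigenvalues of $A+UBU^*$. Let $0<\ell\le CN^{-1/4}$ be such that, locally uniformly,
\begin{equation}\label{eq:hyp}
\sqrt{N/\kappa}\,\big[\mathcal K(z_0+\ell z,z_0+\ell w)-1\big]\longrightarrow K(z,w),
\end{equation}
where $K$ has the form (\ref{eq:K}) and $(\beta,\lambda)\ne(0,0)$. Then the correlation functions of the points $(x_j-z_0)/\ell$ converge to $R_k$.

At every regular borderline point, each subsequence has a further subsequence along which (\ref{eq:hyp}) holds in one of two ways. With $\partial\mathcal K=\partial_z\mathcal K(z_0,z_0)$, they are:
\begin{enumerate}
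\item[(a)] Sharp edge: $N^{1/4}|\partial\mathcal K|\to\infty$, $\ell=N^{-1/2}|\partial\mathcal K|^{-1}$, $\beta\ne0$ and $\lambda=\alpha=0$.
\item[(b)] Critical point: $N^{1/4}|\partial\mathcal K|$ is bounded, $\ell=N^{-1/4}$ and $\lambda>0$.
\end{enumerate}
\end{theorem}

The set $K(z,z)>0$ is the local picture of the eigenvalues' domain. In case (b), increasing $\tau$ closes an elliptic hole if $|\alpha|<\lambda/2$, and merges two pieces of the domain if $|\alpha|>\lambda/2$. The degenerate case $|\alpha|=\lambda/2$ is included.

\subsection{Example: Sharp Edge}

In case (a), the change of variable $z\mapsto-\beta z-\tau/2$ turns $K$ into $-z-\bar w$. The determinant in (\ref{eq:I}) is then $1$, and the $T$ integral equals $\pi^{k(k-1)/2}\exp(-2\sum_i(\re z_i)^2)$. For the $q$ integral use the singular value decomposition, the Harish-Chandra--Itzykson--Zuber formula for both unitary factors, and Andr\'eief's identity. This gives
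\[
I=\frac{\pi^{k^2}}{|\Delta(z)|^2}\det\Big[\int_0^\infty e^{-u(z_i+\bar z_j)-u^2/2}\,du\Big].
\]
Therefore
\begin{equation}\label{eq:ginibre}
R_k=\det\Big[\frac1{2\pi}\,e^{z_i\bar z_j-|z_i|^2/2-|z_j|^2/2}\,\erfc\Big(\frac{z_i+\bar z_j}{\sqrt2}\Big)\Big]_{i,j=1}^k ,
\end{equation}
which are the edge correlation functions of the Ginibre ensemble~\cite{FH}.

\subsection{Example: Eigenvalues' Density}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $k=1$ and $K=K(z,z)$, formula (\ref{eq:R}) reads in all cases
\begin{equation}\label{eq:R1}
R_1(z)=\frac1\pi\int_0^\infty\big(|\partial_zK|^2+\lambda u\big)\phi(u-K)\,du
=\frac1\pi\Big[\big(|\partial_zK|^2+\lambda K\big)\Phi(K)+\lambda\phi(K)\Big].
\end{equation}


\section{Finite--$N$ Formula}
\label{s:exact}

\subsection{Introduction}

We begin the proof of Theorem~\ref{t:main} with some reductions. Shifting $A$, we take $z_0=0$. We pass freely to subsequences along which finitely many bounded scalars converge.

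We may assume that $X$ almost surely has simple spectrum. By Fubini's theorem this is true for almost every $A$. For fixed $N$, the correlation measures depend weakly continuously on $A$, and the total variation norm on an open set is weakly lower semicontinuous. Sufficiently small changes of $A$ preserve the hypotheses, so any counterexample would yield one with simple spectrum.

Multiplying $a(z)$ and dividing $b(z)$ by the same holomorphic function changes neither $\mathcal K$ nor
\[
f(z)=1-Ub(z)U^*a(z).
\]
We choose this function, positive at $0$, so that $\tr a(z)a(0)^*=\tr b(z)b(0)^*$ on a disc of fixed radius. Write
\[
a(z)=\sum_ja_jz^j,\qquad b(z)=\sum_jb_jz^j,\qquad\omega_{jl}=\tr a_ja_l^*+\tr b_jb_l^* .
\]
All $a_j,b_j$ are traceless. The matrices $a_0,b_0$ equal $\na,\nb$ up to a factor $1+O(\epsilon^2)$, and $\tr a_1a_0^*=\tr b_1b_0^*=\omega_{10}/2$. Lemma~\ref{l:reg}(iii) gives $\omega_{11}\ge c$.

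At the origin, $\partial\mathcal K=(1+o(1))\omega_{10}$ and $\partial_z\partial_{\bar w}\mathcal K=(1+o(1))\omega_{11}+|\omega_{10}|^2/2\ge c$. Taylor terms of order three or more do not contribute to (\ref{eq:hyp}), since $\sqrt N\ell^3\to0$. This proves the dichotomy in Theorem~\ref{t:main}.

From now on assume (\ref{eq:hyp}). Then
\begin{equation}\label{eq:scales}
c\epsilon^2\le\ell^2+|\omega_{10}|\ell\le C\epsilon^2,\qquad
\sqrt{N/\kappa}\,\big(\omega_{00}-2,\ \ell\omega_{10},\ \ell^2\omega_{11},\ \ell^2\omega_{20}\big)\to(\tau,\beta,\lambda,\alpha).
\end{equation}
Both factors of $\mathcal K(\ell z,\ell w)$ are $1+O(\epsilon^2)$ for bounded $z,w$.

Fix $k$ and let $z_1,\dots,z_k$ range over a bounded set. Put $\zeta_i=\ell z_i$ and $S=\ell T$. We shall need only $|S|\le c_0$, where $c_0$ is a small constant. Define
\[
\Theta_a=\sum_{j,l}\tr(a_ja_l^*)\,S^{*l}S^j-1,
\]
define $\Theta_b$ likewise, and put $\Theta=\Theta_a+\Theta_b$. For fixed $T$ we have $\sqrt{N/\kappa}\,\Theta\to K(T)$.

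\begin{lemma}\label{l:coercive}
For $|S|\le c_0$ we have $|T|+\sqrt N|\Theta_b|\le C(1+\sqrt N|\Theta|)$.
\end{lemma}

\begin{proof}
The traces of $S^j$ depend only on the diagonal of $S$. Hence $\Tr\Theta=O(\epsilon^2)+\omega_{11}|S|^2+O(|S|^3)$, and so $|S|^2\le C(|\Theta|+\epsilon^2)$. Next,
\[
\Theta=\omega_{10}S+\bar\omega_{10}S^*+O(\epsilon^2+|S|^2).
\]
Since $S$ is triangular, this gives $|\omega_{10}||S|\le C(|\Theta|+\epsilon^2)$. By (\ref{eq:scales}), both $\epsilon^2|T|$ and $|\Theta_b|$ are at most $C(\epsilon^2+|\omega_{10}||S|+|S|^2)$.
\end{proof}

\subsection{Eigenvectors at the Borderline}

\begin{lemma}\label{l:apriori}
There are events $\Omega_N$, of probability at least $1-e^{-\sqrt N}$ for large $N$, with the following property. Take any $U\in\Omega_N$ and any bounded vectors $x,\xi\in\C^N$, along any subsequence.
\begin{enumerate}
\item[(a)] If $f(0)x\to0$, then $\langle x,a_0x\rangle\to0$ and $\|a_0x\|-\|x\|\to0$.
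\item[(b)] If in addition $f(0)\xi+f'(0)x\to0$, then $x\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (a) and (b) in the free model. It acts on the space of alternating tensor words in traceless matrices from the two factors. This space is the orthogonal sum of the vacuum line, the span $\mathcal H_A$ of words beginning in the first factor, and the span $\mathcal H_B$ of words beginning in the second. Subscripts $A,B$ denote components. In this part of the proof, equalities hold up to $o(1)$.

Let $x\in\mathcal H_B$ and $y\in\mathcal H_A$ satisfy
\begin{equation}\label{eq:word}
x=b_0\otimes y,\qquad y=a_0\otimes x,
\end{equation}
where $x=y=0$ is allowed. Suppose that bounded vectors $\xi,\eta$ satisfy
\begin{equation}\label{eq:chain}
\eta=a_0\xi+a_1x,\qquad\xi=b_0\eta+b_1y .
\end{equation}
The part of $\eta$ orthogonal to $\mathcal H_A$ is obtained by pairing the first letter of $\xi_A$ with $a_0^*$. The part of $\xi$ orthogonal to $\mathcal H_B$ is obtained by pairing the first letter of $\eta_B$ with $b_0^*$. Both operations have norm one, so equality holds in both norm estimates. Thus the vacuum components vanish, and
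\[
\xi_A=a_0^*\otimes\eta_B,\qquad\eta_B=b_0^*\otimes\xi_A .
\]
The remaining components of (\ref{eq:chain}) are
\begin{equation}\label{eq:components}
\eta_A=a_0\otimes\xi_B+(a_0a_0^*-1)\otimes\eta_B+a_1\otimes x,\qquad
\xi_B=b_0\otimes\eta_A+(b_0b_0^*-1)\otimes\xi_A+b_1\otimes y .
\end{equation}

Let $n=\|\xi_A\|^2=\|\eta_B\|^2$. Inner products are linear in the second argument. We have $\langle\eta_B,x\rangle=t\langle\xi_A,y\rangle$ and $\langle\xi_A,y\rangle=s\langle\eta_B,x\rangle$, so both vanish. Pairing (\ref{eq:components}) with $\xi_A$ and $\eta_B$ now gives
\[
\langle\xi_A,\eta_A\rangle=s\langle\eta_B,\xi_B\rangle+m_an,\qquad
\langle\eta_B,\xi_B\rangle=t\langle\xi_A,\eta_A\rangle+m_bn .
\]
These two products are therefore $\nu n$ and $\mu n$. Pairing (\ref{eq:components}) with $y$ and $x$ and adding gives $\omega_{10}\|x\|^2=0$. Finally, take squared norms in (\ref{eq:components}) and add. Using (\ref{eq:kappa}), we obtain
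\[
0=\kappa n+\omega_{11}\|x\|^2 .
\]
Hence $n=0$ and $x=0$.

Apply this first with $x=y=0$. It shows that every approximate null vector $\xi$ of $f(0)$, together with $\eta=a_0\xi$, has the form (\ref{eq:word}). This implies (a). The general case then gives (b).

Statement (b) is equivalent to the following. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $N$ and all $x,\xi$,
\[
\|x\|^2\le\varepsilon\big(\|x\|^2+\|\xi\|^2\big)+C_\varepsilon\big(\|f(0)x\|^2+\|f(0)\xi+f'(0)x\|^2\big).
\]
Similarly, (a) amounts to bounding $\pm\re\langle x,a_0x\rangle$, $\pm\im\langle x,a_0x\rangle$ and $\pm(\|a_0x\|^2-\|x\|^2)$ by $\varepsilon\|x\|^2+C_\varepsilon\|f(0)x\|^2$. Each inequality says that a fixed matrix polynomial is nonnegative. By (\ref{eq:transfer}) it holds for the random matrices, with $2\varepsilon$ in place of $\varepsilon$, outside an event of exponentially small probability. Let $\Omega_N$ be the event that this is so for $\varepsilon=1,\frac12,\dots,1/j_N$, where $j_N\to\infty$ slowly enough.
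\end{proof}

\subsection{Integral over Eigenvectors}

For $N\times k$ matrices $V,W$ and a $k\times k$ matrix $S$, put
\[
\hat V=\sum_ja_jVS^j,\qquad\hat W=\sum_jb_jWS^j,\qquad\mathcal V=(V,\hat V),\q\quad\mathcal W=(\hat W,W).
\]
Consider the equations
\begin{equation}\label{eq:pair}
V=U\hat W,\qquad W=U^*\hat V,\qquad V^*V=1 .
\end{equation}
They define invariant pairs in the sense of nonlinear eigenvalue problems~\cite{Kressner}. The first two say that $\mathcal V=U\mathcal W$. If $Sp=\zeta p$, then $f(\zeta)Vp=0$. So by (\ref{eq:factor}), a solution in which $S$ has distinct eigenvalues is determined, up to the action of $\mathrm U(k)$, by a set of $k$ eigenvalues of $X$. Put $G=\mathcal V^*\mathcal V$.

Conversely, \emph{on $\Omega_N$ any $k$ eigenvalues of $X$ of size $O(\ell)$ come from a solution with $S=o(1)$ and $G=1+o(1)$, uniformly}. To see this, write $XY=YS_1$, where $Y^*Y=1$ and $S_1$ is bounded and triangular with these eigenvalues. Expand $z-r(z)-A=\sum_jd_jz^j$ and $f(z)=\sum_jf_jz^j$, and put $V_1=\sum_jd_jYS_1^j$. Testing on eigenvectors of $S_1$ shows that $\sum_jf_jV_1S_1^j=0$.

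Any limit point $S_\infty$ of $S_1$ is nilpotent. If it is nonzero, there are vectors $p_1\ne0$ and $p_2$ with $S_\infty p_1=0$ and $S_\infty p_2=p_1$. Then $x=V_1p_1=d_0Yp_1+o(1)$ and $\xi=V_1p_2$ contradict Lemma~\ref{l:apriori}(b). Hence $S_1\to0$ and $V_1=d_0Y+o(1)$. Orthonormalizing $V_1$ gives a solution with $S\to0$ and $f(0)V\to0$. Lemma~\ref{l:apriori}(a) and polarization give $G\to1$.

Let $0\le\chi\le1$ be a continuous function of $|S|+|G-1|$, equal to $1$ below $c_0/2$ and to $0$ above $c_0$. Counting each $k$--tuple of eigenvalues with the weight $\chi$ changes the correlation measure on a bounded set by at most $N^ke^{-\sqrt N}$ in total variation. It is therefore enough to study the weighted measure, whose density we denote by $\rho_k^\chi$.

Define the divided difference
\[
\dot V(z)=\sum_{j\ge1}a_jV\sum_{l<j}z^lS^{j-1-l},
\]
so that $a(z)V-\hat V=\dot V(z)(z-S)$. Define $\dot W(z)$ likewise, and put
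\begin{equation}\label{eq:J}
J(z)=\begin{pmatrix}1&-Ub(z)&-U\dot W(z)\\-U^*a(z)&1&-U^*\dot V(z)\\V^*&0&0\end{pmatrix},\qquad J_i=J(\zeta_i).
\end{equation}
At a solution of (\ref{eq:pair}), a column operation gives $\det f(z)=\pm\det(z-S)\det J(z)$. So each $J_i$ is invertible, because the eigenvalues of $X$ are simple.

Linearize the first two equations of (\ref{eq:pair}) in $(V,W,S)$, with the variation of $V$ orthogonal to the range of $V$. When $S$ is upper triangular, the $i$th column of the result depends only on the first $i$ columns of the variations, and the diagonal block is given by $J_i$. The real Jacobian is therefore $\prod_i|\det J_i|^2$. On the set $\mathcal V^*\mathcal V=\mathcal W^*\mathcal W$, put
\begin{equation}
\mathcal D=\E\Big[\prod_{i=1}^k|\det J_i|^2\ \Big|\ U\mathcal W=\mathcal V\Big].
\end{equation}

We now count solutions by the area formula, integrating over the Grassmannian of ranges of $V$, over $W$ and over $S$. Then we use the Schur decomposition of $S$, whose Jacobian is $|\Delta(\zeta)|^2$, and absorb its unitary factor into $V$ and $W$. The constants come from the Wishart integral over $N\times m$ matrices,
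\[
\int d\mathcal V\,\delta(\mathcal V^*\mathcal V-G)=w_m(\det G)^{N-m},\qquad
w_m=\frac{\pi^{Nm-m(m-1)/2}}{\prod_{j=1}^m(N-j)!}.
\]
The Grassmannian and the flag manifold of $\C^k$ have volumes whose product is $\pi^{-k}w_k$. Furthermore,
\[
\E\,\delta(\mathcal V-U\mathcal W)=w_{2k}^{-1}(\det G)^{2k-N}\,\delta(\mathcal V^*\mathcal V-\mathcal W^*\mathcal W).
\]
In the rescaled variables $z_i$ and $T$, the result is
\begin{equation}\label{eq:kr}
\rho_k^\chi(z)=\frac{\ell^{2k^2}|\Delta(z)|^2}{\pi^kw_{2k}}\int dT\,dV\,dW\;\delta(V^*V-1)\,\delta(\mathcal V^*\mathcal V-\mathcal W^*\mathcal W)\,\chi\,(\det G)^{2k-N}\,\mathcal D .
\end{equation}

To justify the delta functions, insert a continuous cutoff which vanishes near $\Delta(z)\prod_i\det J_i=0$. On its support the differential of $\mathcal V-U\mathcal W$ is onto, and $\mathcal V$ has full rank. So every delta function above is a pullback by a submersion, and (\ref{eq:kr}) is the coarea formula. The cutoff is then removed by monotone convergence. The proof of Lemma~\ref{l:vec} shows that for each fixed $T$ the mollified delta functions converge weakly, with uniformly bounded mass. The $T$ integral can therefore be taken last.


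\section{Large--$N$ Limit}
\label{s:limit}

\subsection{Introduction}

We regard $V$ and $W$ as independent matrices with i.i.d.\ complex Gaussian entries of variance $1/N$. Introduce the centered quadratic forms
\begin{align*}
\sigma_V&=\sqrt N(V^*V-1),&\gamma_V&=\sqrt N\,V^*\hat V,&\eta_V&=\sqrt N(\hat V^*\hat V-V^*V-\Theta_a),\\
\sigma_W&=\sqrt N(W^*W-1),&\gamma_W&=\sqrt N\,\hat W^*W,&\eta_W&=\sqrt N(\hat W^*\hat W-W^*W-\Theta_b).
\end{align*}
The constraints in (\ref{eq:kr}) are $5k^2$ real equations,
\begin{equation}\label{eq:constraints}
\sigma_V=0,\qquad\gamma_V-\gamma_W=0,\qquad\sigma_W+\eta_W=-\sqrt N\Theta_b,\qquad\eta_V+\eta_W=-\sqrt N\Theta .
\end{equation}
Let $\MT$ be the Gaussian measure multiplied by the delta function of (\ref{eq:constraints}), and put
\[
\Psi=\chi\,(\det G)^{2k-N}e^{N\Tr(G-1)} .
\]
Then (\ref{eq:kr}) becomes
\begin{equation}\label{eq:kr2}
\rho_k^\chi(z)=C_N\,\ell^{2k^2}|\Delta(z)|^2\int dT\int\Psi\,\mathcal D\,d\MT,\qquad
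C_N=\frac{(\pi e/N)^{2kN}N^{5k^2/2}}{\pi^kw_{2k}}\sim2^k\pi^{2k^2-k}N^{k^2/2},
\end{equation}
by Stirling's formula.

By the Cayley--Hamilton theorem, each of $\hat V$ and $\dot V(\zeta_i)$ has the form $\sum_{j<k}u_jVS^j$, with bounded traceless $u_j$ which depend only on $\zeta_1,\dots,\zeta_k$. The same holds for $W$. Consider all products $u$ of at most four factors taken from these coefficients, the matrices $a(\zeta_i),b(\zeta_i),a_0,b_0,a_1,b_1$, and their adjoints. Let $\Xi$ be the real vector, of bounded dimension, which lists the six forms above together with all
\[
\sqrt N\,V^*(u-\tr u)V\qquad\text{and}\qquad\sqrt N\,W^*(u-\tr u)W .
\]
Write $\Xi=(\sigma_W,\Xi')$.

\subsection{Integral over Eigenvectors}

\begin{lemma}\label{l:vec}
Let $\mathcal Z=2^{k/2}\pi^{k^2/2}$. If $c_0$ is small enough, then for each fixed $T$
\begin{equation}\label{eq:veclimit}
\int\Psi\,d\MT=\frac{e^{-\frac12\Tr K(T)^2}}{\mathcal Z^3\big(\pi|1-st|\sqrt\kappa\big)^{k^2}}+o(1).
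\end{equation}
Moreover $\int\Psi e^{c|\Xi|^2}d\MT\le Ce^{-c|T|^2}$, uniformly in $T$.
\end{lemma}

\begin{proof}
\emph{Covariances.} For $\langle u\rangle=\sqrt N(V^*uV-\tr u)$ we have $\E\langle u\rangle_{ij}\langle v\rangle_{lm}=\tr(uv)\delta_{im}\delta_{jl}$, and similarly for $W$. Up to errors $O(|S|+\epsilon^2)$ in the covariance, $\sigma_V$ and $\sigma_W$ are uncorrelated with each other and with all the other forms. To the same accuracy, $\gamma_V-\gamma_W$ and $\eta_V+\eta_W$ are the forms associated with $\nc$ and $\nh$. Let $\Xi_c$ be the vector of left--hand sides in (\ref{eq:constraints}). By Lemma~\ref{l:reg}(i), its covariance is bounded below.

\emph{Fourier inversion.} Each real combination $\theta\cdot\Xi$ equals $N^{-1/2}(\langle v,H_\theta v\rangle-\Tr H_\theta)$. Here $v$ is a standard complex Gaussian vector in $\C^{2Nk}$, and $H_\theta$ is Hermitian with norm at most $C|\theta|$. For $|\theta|\le c\sqrt N$ it follows that
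\[
\log\E e^{\theta\cdot\Xi}=\tfrac12\operatorname{Var}(\theta\cdot\Xi)+O(|\theta|^3/\sqrt N).
\]
The Hermitian matrix representing $y\cdot\Xi_c$ has norm at most $C|y|$ and squared Hilbert--Schmidt norm at least $cN|y|^2$. So at least $cN$ of its eigenvalues exceed $c|y|$ in modulus. Tilting by $e^{\theta\cdot\Xi}$ changes the covariance of $v$ by a bounded factor, hence
\[
\big|\E e^{\theta\cdot\Xi+iy\cdot\Xi_c}\big|\le\E e^{\theta\cdot\Xi}\,\big(1+c|y|^2/N\big)^{-cN}.
\]
The last factor has a majorant integrable in $y$, independent of $N$. For fixed $N$, the same decay holds with any polynomial in $V,W$ inserted. Fourier inversion thus shows that the mollified measures converge weakly to $\MT$, and that
\begin{equation}\label{eq:laplace}
\int e^{\theta\cdot\Xi}\,d\MT\le C\exp\Big(\tfrac12\operatorname{Var}(\theta\cdot\Xi)+C|\theta|^3/\sqrt N\Big).
\end{equation}
It also shows that, for fixed $T$, the image of $\MT$ under $\Xi$ converges weakly to the corresponding measure for a Gaussian vector $\Xi$ with the limiting covariance.

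\emph{Tails.} Let $\xi=(\sigma,\xi')$ be a value taken by $\Xi$ on the constraint set where $\chi\ne0$. Let $\gamma$ be the common value of $\gamma_V$ and $\gamma_W$ there. Then $|\sigma|+|\gamma|\le Cc_0\sqrt N$ and $|\xi'|\le C\sqrt N$. By (\ref{eq:constraints}) and Lemma~\ref{l:coercive},
\begin{equation}\label{eq:control}
|T|+|\sigma|\le C(1+|\xi'|).
\end{equation}
Since $N|G-1|^2=|\sigma|^2+2|\gamma|^2$, on the unit ball around $\xi$ we have
\[
\Psi\le C\exp\Big(\tfrac12|\sigma|^2+|\gamma|^2+Cc_0|\xi|^2+C|\xi|\Big).
\]
Apply (\ref{eq:laplace}) with
\[
\theta\cdot\Xi=\Tr\sigma\sigma_W+\re\Tr\gamma^*(\gamma_V+\gamma_W)+\varepsilon\,\xi'\cdot\Xi' .
\]
Its value at $\xi$ is $|\sigma|^2+2|\gamma|^2+\varepsilon|\xi'|^2$. Up to $O(c_0)|\gamma|^2$, the variance of the middle term is at most $(1+\frac12|s+\bar t|)|\gamma|^2\le(2-c)|\gamma|^2$. So the exponent in (\ref{eq:laplace}) is at most
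\[
\tfrac12|\sigma|^2+(1-c)|\gamma|^2+C\varepsilon|\gamma||\xi'|+C\varepsilon^2|\xi'|^2+Cc_0|\xi|^2 .
\]
For a small fixed $\varepsilon$, Markov's inequality bounds the integral of $\Psi$ over the ball by
\[
C\exp\big(-\tfrac12\varepsilon|\xi'|^2+Cc_0|\xi|^2+C|\xi|\big).
\]
Now choose $c_0$ much smaller than $\varepsilon$. By (\ref{eq:control}) the bound is at most $C\exp(-c|\xi|^2-c|T|^2)$. Summing over a cover by unit balls proves the second assertion, and with it uniform integrability.

\emph{Gaussian integral.} In the limit, $\Psi=\exp(\frac12|\sigma_W|^2+|\gamma_V|^2)$. The independent variables $\sigma_V,\sigma_W$ each have density $\mathcal Z^{-1}e^{-|\sigma|^2/2}$. Together with the first and third constraints they contribute $\mathcal Z^{-2}$.

Expand the other matrices in an orthonormal basis of Hermitian matrices. This gives $k^2$ independent copies of a scalar Gaussian model. In it $\gamma_V$ and $\gamma_W$ are independent, $\eta=\eta_V+\eta_W$ is real, and
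\[
\E|\gamma_V|^2=\E|\gamma_W|^2=1,\quad\E\gamma_V^2=s,\quad\E\gamma_W^2=\bar t,\quad\E\eta\gamma_V=m_a,\quad\E\eta\gamma_W=\bar m_b,\quad\E\eta^2=\|\nh\|^2 .
\]
We claim that for real $\theta$
\begin{equation}\label{eq:scalar}
\E\Big[\delta(\gamma_V-\gamma_W)\,e^{|\gamma_V|^2+\theta\eta}\Big]=\frac{e^{\kappa\theta^2/2}}{\pi|1-st|}.
\end{equation}
By continuity we may assume that the real covariance matrices $\Sigma_1,\Sigma_2$ of $\gamma_V,\gamma_W$ are invertible. The prefactor is
\[
\frac1{2\pi}\det(\Sigma_1+\Sigma_2-2\Sigma_1\Sigma_2)^{-1/2},
\]
and the matrix here is multiplication by $(1-st)/2$ on $\C=\mathbb R^2$. The factor $e^{\theta\eta}$ contributes $\exp(\theta^2\|\nh\|^2/2)$ and shifts the two means to $\theta m_a$ and $\theta\bar m_b$. The remaining exponent is stationary at $\gamma=\theta(\bar\mu+\nu)$, where it equals $\theta^2\re(\mu m_a+\nu m_b)$. This proves (\ref{eq:scalar}).

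Thus, under the weighted measure, $\eta_V+\eta_W$ is a GUE matrix with variance $\kappa$ and total mass $(\pi|1-st|)^{-k^2}$. Evaluating its density at $-\sqrt\kappa K(T)$ gives (\ref{eq:veclimit}).
\end{proof}

\subsection{Average of the Determinants}

Fix a small $\vartheta>0$, depending only on $k$. We write $O_*(x)$ for $O(N^{C\vartheta}x)$.

\begin{lemma}\label{l:det}
On the constraint set where $\chi\ne0$, we have $0\le\mathcal D\le N^C$. Uniformly on the part of this set where $|T|,|\Xi|\le N^\vartheta$,
\begin{equation}\label{eq:detlimit}
\mathcal D=\Big(\frac{|1-st|\sqrt\kappa}{\pi\sqrt N\,\ell^2}\Big)^{k^2}\Big[I(T)+o(1)(1+|T|)^{2k^2}\Big].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Duality.} Let $\Pi_V,\Pi_W$ be the projections onto the orthogonal complements of the ranges of $\mathcal V,\mathcal W$. Under the conditioning, $U=U_0+U'$. Here $U_0=\mathcal VG^{-1}\mathcal W^*$, and $U'$ is a Haar isometry between the two complements, which have dimension $n=N-2k$.

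Let $e_1,e_2,e_3$ be the inclusions of the three blocks in (\ref{eq:J}). Then
\[
J_i=C_i-e_1U'\mathcal B_i-e_2U'^*\mathcal A_i,\qquad
\mathcal A_i=\big(a(\zeta_i),0,\dot V(\zeta_i)\big),\quad\mathcal B_i=\big(0,b(\zeta_i),\dot W(\zeta_i)\big),
\]
where $C_i$ is $J_i$ with $U_0$ in place of $U$. The matrix $C_i-1$ has bounded norm and bounded rank. Apply (\ref{eq:cft}) to $\diag(J_1,\dots,J_k,J_1^*,\dots,J_k^*)$, with $m=2k$. We get
\[
\mathcal D=\int\det(\mathcal C+\mathcal Q)\,d\mathfrak m(Q),\qquad
\mathcal Q=\mathsf L(Q\otimes\Pi_V)\mathsf R'-\mathsf L'(Q^*\otimes\Pi_W)\mathsf R,
\]
where, listing a typical block from each group of $k$,
\[
\mathcal C=\diag(C_i;C_i^*),\quad\mathsf L=\diag(e_1;\mathcal A_i^*),\quad\mathsf R=\diag(\mathcal B_i;e_2^*),\quad\mathsf L'=\diag(e_2;\mathcal B_i^*),\quad\mathsf R'=\diag(\mathcal A_i;e_1^*).
\]
Put $\mathbf a=\diag(a(\zeta_i);a(\zeta_i)^*)$ and $\mathbf b=\diag(b(\zeta_i);b(\zeta_i)^*)$. Then $\mathsf R'\mathsf L=\mathbf a$, $\mathsf R\mathsf L'=\mathbf b$ and $\mathsf R\mathsf L=\mathsf R'\mathsf L'=0$. Omitting all terms of bounded rank would turn $\det(\mathcal C+\mathcal Q)$ into
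\[
F(Q)=\det(1+\mathbf aQ)\det(1-\mathbf bQ^*).
\]
We parametrize
\begin{equation}\label{eq:Q}
Q=\begin{pmatrix}\epsilon^2Q_1&\epsilon q+\epsilon^2Q_0\\-\epsilon q^*+\epsilon^2Q_0^*&\epsilon^2Q_2\end{pmatrix},
\qquad dQ=(4\epsilon^{14})^{k^2}dq\,dQ_0\,dQ_1\,dQ_2 .
\end{equation}

\emph{Step 1: global bound.} Let $\Gamma=(1+Q^*Q)^{-1/2}$ and $\Gamma'=(1+QQ^*)^{-1/2}$, and put
\[
\mathcal M=\Gamma+\mathbf aQ\Gamma,\qquad\mathcal M'=\Gamma'-\mathbf bQ^*\Gamma' .
\]
These matrices are bounded uniformly in $Q$. Let $\tilde{\mathsf L},\tilde{\mathsf R}',\tilde{\mathsf L}',\tilde{\mathsf R}$ denote the restrictions to the two complements. Then
\[
\frac{\det(\mathcal C+\mathcal Q)}{\det(1+Q^*Q)^n}=\det\begin{pmatrix}\mathcal C&\tilde{\mathsf L}Q\Gamma&-\tilde{\mathsf L}'Q^*\Gamma'\\-\tilde{\mathsf R}'&\Gamma&0\\-\tilde{\mathsf R}&0&\Gamma'\end{pmatrix}.
\]
Pad this matrix with an identity block of bounded size. A change of bounded rank and norm, followed by block elimination with bounded unipotent matrices, turns it into $1\oplus\mathcal M\oplus\mathcal M'$. By interlacing, its determinant is at most $C\prod_j\max(\varsigma_j,\frac12)$ in modulus, where the $\varsigma_j$ are the singular values of $\mathcal M\oplus\mathcal M'$. For bounded $x\ge0$ we have $\log\max(x,\frac14)\le x-1-c(x-1)^2$. Hence
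\begin{equation}\label{eq:jensen}
\frac{|\det(\mathcal C+\mathcal Q)|}{\det(1+Q^*Q)^n}\le C\exp\Big(\tfrac12\Tr\mathcal E-c\Tr\mathcal E^2\Big),\qquad
\mathcal E=(\mathcal M\mathcal M^*-1)\oplus(\mathcal M'\mathcal M'^*-1).
\end{equation}

Put $P=1-\Gamma'^2$, $P'=1-\Gamma^2$ and $Z=Q\Gamma^2$. Then $P,P'\ge0$, $\Tr P=\Tr P'$ and $|Z|^2\le\Tr P$. The two parts of $\mathcal E$ are
\[
-P'+\mathbf aZ+Z^*\mathbf a^*+\mathbf aP\mathbf a^*,\qquad-P-\mathbf bZ^*-Z\mathbf b^*+\mathbf bP'\mathbf b^* .
\]
Since $a,b$ are traceless, $\Tr\mathcal E=O(N\epsilon^2\Tr P)$. Let $\mathcal E_0$ be $\mathcal E$ with all $a(\zeta_i),b(\zeta_i)$ replaced by $\na,\nb$, and let $d^2=\Tr\mathcal E_0^2/N$. Then $\|\mathcal E-\mathcal E_0\|\le C\epsilon\sqrt{\Tr P}$.

Split all matrices into $k\times k$ blocks. The $11$ blocks of the two parts of $\mathcal E_0$ are
\[
-P'_{11}+Z_{11}\otimes\na+Z_{11}^*\otimes\na^*+P_{11}\otimes\na\na^*,\qquad
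-P_{11}-Z_{11}^*\otimes\nb-Z_{11}\otimes\nb^*+P'_{11}\otimes\nb\nb^* .
\]
Their partial traces give $|P_{11}-P'_{11}|\le d$. So, up to $O(d)$, the pair equals $P_{11}\otimes\nh'+Z_{11}\otimes\nc+Z_{11}^*\otimes\nc^*$, where $\nh'=(\na\na^*-1)\oplus(\nb\nb^*-1)$. The triple $\nh',\nc,\nc^*$ has the same Gram matrix as $\nh,\nc,\nc^*$. By Lemma~\ref{l:reg}(i), $|P_{11}|+|Z_{11}|\le Cd$.

The $22$ blocks give $|P_{22}|+|Z_{22}|\le Cd$ in the same way, and therefore $\Tr P\le Cd$. The $12$ block of the first part is $-P'_{12}+(Z_{12}+Z_{21}^*)\otimes\na+P_{12}\otimes\na^2$. So also $|Z_{12}+Z_{21}^*|\le Cd$.

The exponent in (\ref{eq:jensen}) is thus at most $C\sqrt Nd-cNd^2\le C-cNd^2/2$. If $|Q|\ge1$, then $d\ge c$. If $|Q|\le1$, then $\Tr P\ge c|Q|^2$ and $Z=Q+O(|Q|^3)$. We conclude that
\begin{equation}\label{eq:global}
\frac{|\det(\mathcal C+\mathcal Q)|}{\det(1+Q^*Q)^n}\le C\exp\Big(-c\min\big\{N,\ |q|^4+|Q_0|^2+|Q_1|^2+|Q_2|^2\big\}\Big).
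\end{equation}
The same bound holds for $|F(Q)|/\det(1+Q^*Q)^N$. Since $\det(1+Q^*Q)^{-4k}$ is integrable, $\mathcal D\le N^C$. Moreover, up to an error $O(e^{-N^c})$, we may assume $|q|,|Q_0|,|Q_1|,|Q_2|\le N^\vartheta$.

\emph{Step 2: the terms of bounded rank.} Assume $|T|,|\Xi|\le N^\vartheta$. Every form $V^*uV$ or $W^*uW$ which occurs below then equals $\tr u+O_*(\epsilon^2)$. Also $G=1+O_*(\epsilon^2)$, and so
\[
U_0=V\hat W^*+\hat VW^*+O_*(\epsilon^2),\qquad\hat V=\na V+O_*(\epsilon),\qquad\hat W=\nb W+O_*(\epsilon).
\]

Let $E_i$ be $C_i$ with its last block column replaced by $-e_1V$. Eliminating the second block, we see that $\det E_i$ is, up to sign, the determinant of $1-U_0b(\zeta_i)U_0^*a(\zeta_i)$ compressed to the complement of $V$. As $U_0$ has range spanned by $V$ and $\hat V$, this gives
\[
|\det E_i|=|1-st|^k+O_*(\epsilon).
\]
Since $E_i-1$ has bounded rank and norm, $E_i^{-1}$ is bounded.

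Put $u_i=e_3^*E_i^{-1}$. Define the $k\times k$ matrix $D_i$ and the block column $v_i$ by $C_iv_i=-e_1VD_i$ and $e_3^*v_i=1$. Then
\begin{equation}\label{eq:grushin}
E_i^{-1}\,C_i\,(e_1,e_2,v_i)=\diag(1,1,D_i).
\end{equation}
Using the equations for $\mu$ and $\nu$, one checks by substitution in $u_iE_i=e_3^*$ that
\begin{equation}\label{eq:left}
u_i=-\Big(V^*(\na^*\na+\mu\na),\ W^*(\nb^*\nb+\nu\nb),\ 0\Big)+O_*(\epsilon).
\end{equation}

To find $v_i$, put $D_i^a=\hat V^*\dot V(\zeta_i)$ and $D_i^b=\hat W^*\dot W(\zeta_i)$. All coefficients of $a,b$ are traceless, and $b(\zeta_i)W=\hat W+\dot W(\zeta_i)(\zeta_i-S)$. Together with (\ref{eq:scales}), this gives up to $O_*(\epsilon^2)$
\[
U_0^*\dot V(\zeta_i)=WD_i^a,\qquad U_0\dot W(\zeta_i)=VD_i^b,\qquad U_0b(\zeta_i)W=V .
\]
Therefore
\begin{equation}\label{eq:right}
v_i=e_2WD_i^a+e_3+O_*(\epsilon^2),\qquad
D_i=D_i^a+D_i^b+O_*(\epsilon^2)=\omega_{10}+\omega_{11}S^*+\omega_{20}(\zeta_i+S)+O_*(\epsilon^2).
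\end{equation}

Transform $\mathcal C+\mathcal Q$ by the row and column operations (\ref{eq:grushin}), using their adjoints in the last $k$ blocks. Then take the Schur complement onto the third components. The eliminated part differs from the matrix with determinant $F(Q)$ by a term of bounded rank and norm $O(|Q|)$. So it contributes $F(Q)(1+O_*(\epsilon))$.

Up to $O_*(\epsilon^2)$, the Schur complement consists of the diagonal blocks $D_i$, $D_j^*$ and the terms linear in $q$. The block coupling $J_i$ to $J_j^*$ is
\[
\epsilon q_{ij}\,u_i\big(e_1\Pi_Ve_1^*+e_2\Pi_We_2^*\big)u_j^*=\epsilon\kappa\,q_{ij}+O_*(\epsilon^2).
\]
Indeed, the projections turn the two entries of (\ref{eq:left}) into $V^*$ and $W^*$ times the two components of $\nh+\mu\nc-\nu\nc^*$. By (\ref{eq:right}), the opposite block is
\[
-\epsilon\bar q_{ij}\,v_j^*\big(\mathcal A_j^*\Pi_V\mathcal A_i+\mathcal B_j^*\Pi_W\mathcal B_i\big)v_i
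=-\epsilon\big(\omega_{11}-\tfrac12|\omega_{10}|^2\big)\bar q_{ij}+O_*(\epsilon^2).
\]

Multiply the Schur complement, which has size $2k^2$, by $\ell\sqrt{N/\kappa}$. Its errors become $O_*(\ell)$. By (\ref{eq:scales}) its diagonal blocks tend to $\mathbf D$ and $\mathbf D^*$, and the product of the two off--diagonal coefficients is $-\sqrt\kappa\,\lambda+o(1)$. With $\tilde q=\kappa^{1/4}q$, we obtain
\begin{equation}\label{eq:ratio}
\frac{\det(\mathcal C+\mathcal Q)}{F(Q)}=\Big(\frac{|1-st|^2\kappa}{N\ell^2}\Big)^{k^2}
\left[\det\begin{pmatrix}\mathbf D&\tilde q\otimes1\\-\lambda\tilde q^*\otimes1&\mathbf D^*\end{pmatrix}+o(1)(1+|T|+|q|)^{2k^2}\right].
\end{equation}

\emph{Step 3: expansion of the exponent.} Expand the logarithms to fourth order in $Q$. The linear terms vanish by tracelessness. The terms of order $N\epsilon^3$ containing $q$ and $Q_0$ cancel between $\mathbf a$ and $\mathbf b$, because $\tr a(\zeta_i)a(\zeta_j)^*-\tr b(\zeta_i)b(\zeta_j)^*=O(\epsilon^2)$. Up to $O_*(\epsilon)$, what remains is
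\begin{align*}
\log\frac{F(Q)}{\det(1+Q^*Q)^N}={}&\sum_{i,j}\sqrt N\big[\mathcal K(\zeta_i,\zeta_j)-1\big]|q_{ij}|^2-\tfrac12\|\nh\|^2\Tr(qq^*)^2-4|Q_0|^2\\
&-|Q_1|^2-\tfrac s2\Tr Q_1^2-\tfrac t2\Tr Q_1^{*2}-\Tr(m_aQ_1-m_bQ_1^*)qq^*\\
&-|Q_2|^2-\tfrac{\bar s}2\Tr Q_2^2-\tfrac{\bar t}2\Tr Q_2^{*2}-\Tr(\bar m_aQ_2-\bar m_bQ_2^*)q^*q .
\end{align*}
The bound (\ref{eq:global}) for $F$ allows us to use dominated convergence. The $Q_0$ integral equals $(\pi/4)^{k^2}$. The $Q_1$ integral converges because $|s+\bar t|<2$. Treating $Q_1$ and $Q_1^*$ as independent, its stationary point is $Q_1=\mu\,qq^*$, $Q_1^*=-\nu\,qq^*$. The integral equals
\[
\pi^{k^2}(1-st)^{-k^2/2}\exp\Big(-\tfrac12(\mu m_a+\nu m_b)\Tr(qq^*)^2\Big).
\]
The $Q_2$ integral is the complex conjugate of this. By (\ref{eq:kappa}), the total quartic term is $-\frac12\kappa\Tr(qq^*)^2=-\frac12\Tr(\tilde q\tilde q^*)^2$. The exponent is now that of (\ref{eq:I}) in the variable $\tilde q$.

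Finally, collect the normalization $(N/\pi)^{4k^2}$ of $\mathfrak m$, the Jacobian in (\ref{eq:Q}), the three Gaussian integrals, and $dq=\kappa^{-k^2/2}d\tilde q$. Their product is
\[
\Big(\frac{\sqrt N}{\pi|1-st|\sqrt\kappa}\Big)^{k^2}.
\]
Together with (\ref{eq:ratio}), this gives (\ref{eq:detlimit}).
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Insert Lemmas~\ref{l:vec} and~\ref{l:det} in (\ref{eq:kr2}). The region where $|T|$ or $|\Xi|$ exceeds $N^\vartheta$ contributes at most $N^Ce^{-cN^{2\vartheta}}$. Elsewhere the $T$ integrand, including its prefactor, is dominated by $C(1+|T|)^{2k^2}e^{-c|T|^2}$. All powers of $N$, $\ell$, $\kappa$ and $|1-st|$ cancel. The constant which remains is
\[
2^k\pi^{-k}\mathcal Z^{-3}=2^{-k/2}\pi^{-k-3k^2/2}.
\]
Hence $\rho_k^\chi\to R_k$ pointwise, and boundedly on bounded sets. This implies convergence in total variation on such sets. The weight $\chi$ was shown to be harmless in sec.~\ref{s:exact}, where the dichotomy was also proved. \hfill$\square$


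\section{CUE Plus GUE Model}
\label{s:cuegue}

\subsection{Introduction}

Let $X=A+pH$, where $A$ is a CUE matrix and $H$ is an independent GUE matrix with limiting spectrum $[-2,2]$. With $z=x+iy$, the borderline found in~\cite{GJ} consists of
\begin{equation}\label{eq:curves}
\frac{1+p^2}{(1+2p^2)^2}\,x^2+(1+p^2)\,y^2=1\qquad\text{and, for }p\le1,\qquad x^2+y^2=1-p^2 .
\end{equation}

\begin{theorem}\label{t:cuegue}
Let $x_1,\dots,x_N$ be the eigenvalues of $X$.
\begin{enumerate}
\item[(a)] Fix $p>0$ and a point $z_0$ on the ellipse in (\ref{eq:curves}), or fix $0<p<1$ and a point $z_0$ on the circle. There is $\beta\ne0$ such that the correlation functions of the points $-\beta\sqrt N(x_j-z_0)$ converge to (\ref{eq:ginibre}). On the circle,
\begin{equation}\label{eq:beta}
|\beta|^2=\frac{1-p^2}{p^2\big(p^2+4(\re z_0)^2\big)} .
\end{equation}
\item[(b)] Let $p^2=1+\tau N^{-1/2}$, with $\tau\in\mathbb R$ fixed. The correlation functions of the points $N^{1/4}x_j$ converge to
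\begin{align*}
R_k={}&\frac{|\Delta(z)|^2}{2^{k/2}\pi^{k+3k^2/2}}\int dT\,dq\;\det\big(qq^*\otimes1+1\otimes T^*T\big)\\
&\qquad\times\exp\Big(-\frac12\Tr(\tau+T^*T)^2+\sum_{i,j}(\tau+z_i\bar z_j)|q_{ij}|^2-\frac12\Tr(qq^*)^2\Big).
\end{align*}
In particular,
\begin{equation}\label{eq:critical}
R_1(z)=\frac1\pi\Big[(\tau+2|z|^2)\,\Phi(\tau+|z|^2)+\phi(\tau+|z|^2)\Big].
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Solution}

Since $H$ is unitarily invariant, we may replace it by $UHU^*$ and condition on $A$ and $B=pH$. We first solve (\ref{eq:addition}) with the empirical spectral distributions replaced by the uniform and semicircle laws.

For $|pg|<1$, put $r=p^2g$. Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind. Their generating function gives
\[
b=p\sum_{j\ge1}(pg)^{j-1}\,\mathsf U_j(H/2).
\]
So $\tr b=0$, and $\tr b(z)b(w)^*=p^2/(1-p^2u)$, where $u=g(z)\overline{g(w)}$.

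\emph{External boundary.} Take $|g|<1$ and $z=1/g+p^2g$. Then $a=\sum_{j\ge1}g^{j+1}A^j$ is traceless, and
\[
\mathcal K=\frac{p^2u^2}{(1-u)(1-p^2u)},\qquad\mathcal K-1=\frac{(1+p^2)u-1}{(1-u)(1-p^2u)} .
\]
The curve $|g|^2=1/(1+p^2)$ is mapped onto the ellipse. On it $|g|<1$ and $|pg|<1$, so both inverses in (\ref{eq:ab}) are bounded. Also $dz/dg\ne0$, and hence $\partial\mathcal K\ne0$.

\emph{Internal boundary.} For $|z|<1$ take $g=r=0$. Then $a=-\sum_{j\ge0}z^jA^{-j-1}$, $b=pH$, and
\[
\mathcal K(z,w)=\frac{p^2}{1-z\bar w}.
\]
On the circle $|z_0|^2=1-p^2$ we find
\[
s=m_b=0,\qquad t=1,\qquad\mu=\nu=m_a=-\bar z_0/p,\qquad\|\nh\|^2=1+2|z_0|^2/p^2 .
\]
Thus $\kappa=1+4(\re z_0)^2/p^2$ and $\partial\mathcal K=\bar z_0/p^2$. With $\ell=N^{-1/2}$ we get $\beta=\partial\mathcal K/\sqrt\kappa$, which gives (\ref{eq:beta}).

\emph{Transition.} For $p^2=1+\tau N^{-1/2}$ and $z_0=0$, we have $\kappa\to1$ and
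\[
\sqrt N\big[\mathcal K(\epsilon z,\epsilon w)-1\big]\to\tau+z\bar w .
\]
Then $\mathbf D=1\otimes T^*$ commutes with $q\otimes1$. So (\ref{eq:R}) and (\ref{eq:R1}) take the forms stated in (b).

It remains to return to finite $N$. Fix $\varepsilon>0$. Outside an event of probability smaller than any power of $1/N$, we have $\|H\|\le2+\varepsilon$. Outside such an event, all the normalized traces used above are also within $N^{-3/4}$ of their limits, uniformly in a fixed neighbourhood of the parameters. This follows from concentration of measure, the $O(N^{-2})$ estimate for mean GUE traces~\cite{HT}, and a union bound over a net.

In each case the limiting Jacobian in Lemma~\ref{l:reg}(ii) equals $1$, because $s=0$. So (\ref{eq:addition}) has a solution within $O(N^{-3/4})$ of the limiting one, and $\mathcal K$ changes by $O(N^{-3/4})$. This preserves (R1) and (\ref{eq:hyp}). Conditions (R2) and (R3) hold because no circle or line contains both the unit circle and a segment, and both spectra are infinite.

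Theorem~\ref{t:main} thus applies to every sequence of good realizations of $A$ and $H$, and therefore uniformly over them. The exceptional event contributes a mass of at most $N^k$ times its probability. This proves Theorem~\ref{t:cuegue}. \hfill$\square$

\subsection{Comparison with the Macroscopic Solution}

The microscopic densities can be checked against the density $\rho_{U+pH}$ of~\cite{GJ}, which was obtained by the quaternion method and is given there in terms of a parameter $\omega$. Just inside a sharp edge, Theorem~\ref{t:cuegue}(a) corresponds to the density $|\beta|^2/\pi$. On the internal circle $\omega=0$, and their formula reduces to
\[
\frac{x^2(1-p^2)-3x^4-3x^2y^2}{-2\pi p^2\big(x^2(2p^2-1)+5x^4+x^2y^2\big)}=\frac{1-p^2}{\pi p^2(p^2+4x^2)},
\]
in agreement with (\ref{eq:beta}).

For large negative $\tau$, the density (\ref{eq:critical}) is very small inside the circle $|z|^2=-\tau$, which is the rescaled hole. At the transition itself, $R_1(0)=1/(\pi\sqrt{2\pi})$ is positive, although the macroscopic density vanishes at the origin.


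\section{Summary and Prospects}
\label{s:summary}

At a regular borderline point of a free sum, the local correlation functions are determined by the second--order Taylor polynomial of $(\mathcal K-1)/\sqrt\kappa$. They are those of the Ginibre edge when the linear term dominates, and are given by (\ref{eq:R}) on the scale $N^{-1/4}$ otherwise. For the CUE plus GUE model this covers the whole borderline and the critical window of the topological phase transition.

The hypotheses leave some cases open. Condition (R1) fails when a subordinated spectral parameter reaches the spectrum of a summand. Condition (R2) fails at the origin for a sum of two unitary matrices. There $\kappa=0$, and a different scale should be expected. We have proved convergence of correlation functions, and have not studied whether the critical ones determine a point process uniquely.

Another question concerns the other Dyson ensembles. Sums of COE or CSE matrices have an additional transposition symmetry. The factorization (\ref{eq:factor}) is still available for them, but both the eigenvector integral and the duality would have to be replaced.


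\end{document}
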